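\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\setlist[enumerate]{label=(\roman*),leftmargin=2em,topsep=2pt,itemsep=1pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\pl}{\underline p}
\newcommand{\pu}{\bar p}
\newcommand{\eps}{\varepsilon}

\title{Monotone Post-Processing and Decision Regret:\\An Exact Solution for Battery Arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Before a price forecast is used to schedule a battery, it is often clipped, shifted, rescaled or
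recalibrated. Each of these steps applies one nondecreasing map to every block of the day. We ask which
such map into the price limits has the lowest decision regret, and we solve this problem exactly. With
power limits, storage limits, losses and fees, the optimal schedule is a sum of trades that are fixed by
the ranking of the blocks, and a monotone map only selects among them. The price limits restrict this
selection through one integer, which equals five for a benchmark battery in the Indian day-ahead market.
As a result, the true regret on a sample of days can be minimized over all monotone maps in polynomial
time, without a surrogate loss. The problem becomes NP-hard if the map need not be monotone or if fees vary
within the day. Under a density bound, the fitted map attains the best possible out-of-sample rate up to a
logarithm. We also give an exact test for safe clipping, and a forecast with zero SPO+ loss that loses the
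whole profit under every monotone map into the limits, including anchoring followed by clipping.
\end{abstract}

\section{Introduction}\label{sec:intro}
A forecast that is trained for a decision may be changed before the decision is made. \citet{mp2026} show
that this matters for a battery in a market with a price cap. Clipping a forecast to the cap lowers its
error, but it can remove the spreads on which the battery trades. They compare several remedies, including
level shifts, rescaling and anchoring the daily mean to a separate model, and they argue that
post-processing belongs to the decision pipeline. On a given day, all of these steps are nondecreasing
maps of the forecast price. We ask which nondecreasing map is best, and what is lost by requiring its
values to be possible prices.

Let $J(p,z)$ be the profit of schedule $z$ at prices $p\in[\pl,\pu]^H$, and let $\Pi^\star(p)$ be its
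maximum. The operator applies a map $g$ to each entry of a forecast $u$ and deploys a schedule $z_g(u)$
that is optimal at $g(u)$. Given $n$ past days, the problem is
\begin{equation}\label{eq:problem}
\min_{g:\,\mathbb R\to[\pl,\pu]\text{ nondecreasing}}\ \sum_{d=1}^n
\Big[\Pi^\star(p^d)-J\big(p^d,z_g(u^d)\big)\Big].
\end{equation}
It has up to $nH$ unknowns, one for each forecast value. Its objective is discontinuous, and each term
contains a dispatch problem in which storage links all the blocks.

The solution rests on an identity. For each ranking of the blocks there are volumes $m_{st}\ge0$ such that
\begin{equation}\label{eq:intro}
\Pi^\star(\pi)=\sum_{s,t}m_{st}\big(S(\pi_t)-A(\pi_s)\big)^+
\end{equation}
for all prices $\pi$ with that ranking, apart from very negative ones. Here $A$ is the cost of storing one
unit and $S$ is the revenue from releasing it. We call a pair with $m_{st}>0$ a \emph{trade}. A monotone
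map respects the ranking, so it cannot change the trades or their volumes. It only decides which trades
look profitable, and regret is linear in that choice.

The best choice can be out of reach of the usual maps. Take a lossless two-period battery with a total
trading cost of 4 and price limits 0 and 10. On three days the forecasts are $(1,6)$, $(2,7)$, $(3,8)$ and
the prices are $(5,10)$, $(5,8)$, $(5,10)$. The map that sends $1,2,3,6,7,8$ to $0,2,2.5,5,5.5,7$ trades on
the first and third days and earns the full profit of 2. Any rescaling and shift followed by clipping that
trades on those two days also trades on the second, so such maps earn at most 1. Least-squares isotonic
recalibration earns 1 as well, if break-even trades are skipped.

\subsection{Related literature}
\citet{eg2022} introduce the SPO+ loss as a convex surrogate for regret, whose minimization includes binary
classification. \citet{bucarey2023} prove that minimizing worst-case regret over linear models is
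NP-complete. \citet{demirovic2020} optimize the true regret exactly in one coefficient at a time.
\citet{lee2026} correct a trained predictor to lower its error while keeping its decisions. We change the
decisions, and we find a global optimum over a class whose dimension grows with the sample.

Monotone post-processing is well understood for a binary outcome, where isotonic regression is optimal for
proper scoring rules simultaneously \citep{brummer2013}. \citet{perez2025} and \citet{gopalan2025} study the
decision value of recalibration in that setting. There a decision depends on one forecast value, while a
battery schedule depends on $H$ values together. \citet{ning2026} apply isotonic distributional regression
to prices before scheduling a battery. Their fit uses a statistical criterion, not regret.

The closest structural result is Proposition~3 of \citet{leroux2026}. It drops the storage limits within the
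day and pairs the cheapest block with the dearest, the second cheapest with the second dearest, and so on.
As the author notes, this pairing can be infeasible when the storage limits bind. We keep these limits and
show that a different pairing still depends only on the ranking. Unlike that paper, we have no daily cycle
budget. As far as we know, \eqref{eq:problem} has not been posed or solved before.

Several of our tools are classical. \citet{cruise2019} develop the dual view of storage, and
\citet{hochbaum2001} splits problems of this dual form into minimum cuts. The complementarity of source and
sink arcs in a flow network goes back to \citet{shapley1961}. Our volumes are mixed differences of a rank
function, an idea taken from persistence diagrams \citep{cohen2007}; without power limits, the pairing
resembles rainflow counting \citep{rychlik1987}. The relation ``is profitably dearer than'' is a semiorder,
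and the part of Lemma~\ref{lem:stair} without price limits is the representation theorem of
\citet{scott1958}. \citet{pirlot1990} studies shortest representations, and \citet{hu2014} counts semiorders
of a given height. \citet{spouge2003} optimize over staircases in bivariate isotonic regression.

\subsection{Contributions}
Theorem~\ref{thm:trades} proves \eqref{eq:intro} and gives the optimal schedule.
Theorem~\ref{thm:select} characterizes the sets of trades that a monotone map can select, with and without
price limits. Together they give our main result, Theorem~\ref{thm:best}, which solves \eqref{eq:problem}
in polynomial time. Theorem~\ref{thm:hard} shows that two small extensions are NP-hard, and
Theorem~\ref{thm:learn} gives upper and lower bounds on out-of-sample regret.

We also sharpen two results of \citet{mp2026}. Their Theorem~4 is a sufficient condition for safe clipping
in terms of a dual solution. Proposition~\ref{prop:clip} gives a necessary and sufficient condition that
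uses two fixed prices. Their Theorem~2 shows that clipping can lose the whole profit of a lossless battery
at zero SPO+ loss, in an example that a level shift repairs. Theorem~\ref{thm:fail} gives an example, for
any efficiency, that no monotone map into the limits repairs.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:theory} describes what monotone maps do to the
schedule, and Section~\ref{sec:best} finds the best one. Section~\ref{sec:impl} discusses uses and limits.
All proofs are in the electronic companion.

\section{Battery dispatch, monotone maps and regret}\label{sec:model}
We use the battery of \citet{mp2026}, written in units of stored energy. In block $t\in\{1,\dots,H\}$ it
adds $a_t$ to storage or extracts $e_t$. The set $\F$ of schedules $z=(a,e)$ is defined by
\[
x_t=x_{t-1}+a_t-e_t,\quad 0\le a_t\le\alpha,\quad 0\le e_t\le\beta,\quad a_te_t=0,\quad
0\le x_t\le B,\quad x_0=x_H=\bar x .
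\]
The efficiencies are $\eta_c,\eta_d\in(0,1]$, with $\eta=\eta_c\eta_d$. The buying and selling costs are
$\omega_b,\omega_s\ge0$, not both zero. The profit at prices $\pi$ is
\[
J(\pi,z)=\sum_t\big[S(\pi_t)e_t-A(\pi_t)a_t\big],\qquad
A(y)=\frac{y+\omega_b}{\eta_c},\qquad S(y)=\eta_d(y-\omega_s).
\]
Energy bought at price $y$ breaks even when it is sold at
\[
\psi(y)=S^{-1}(A(y))=(y+\omega_b)/\eta+\omega_s .
\]
Let $\theta=-(\omega_b+\eta\omega_s)/(1-\eta)$, with $\theta=-\infty$ if $\eta=1$. The conditions
$y>\theta$, $\psi(y)>y$ and $A(y)>S(y)$ are equivalent. We assume the following throughout.

\begin{assumption}[Price limits]\label{ass:limits}
$\theta<\pl$ and $\psi(\pl)<\pu$.
\end{assumption}

The first inequality says that wasting energy does not pay. The second says that some purchase and sale
within the limits does pay. The \emph{height of the market} is
\begin{equation}\label{eq:height}
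h=\max\{k:\psi^k(\pl)<\pu\}\ \ge1,
\end{equation}
where $\psi^k$ is the $k$-th iterate. It counts the profitable spreads that fit on top of each other between
the floor and the cap. The Indian battery of \citet{mp2026} has $\eta=0.85$, $\theta\approx-6{,}780$,
$\pl=0$ and $\pu=10{,}000$ Rs/MWh. Then $\psi^5(0)\approx8{,}500$ and $\psi^6(0)\approx11{,}200$, so $h=5$.

Let $\G$ be the set of nondecreasing maps $\mathbb R\to[\pl,\pu]$, and let $\G_\infty$ be the larger set of
nondecreasing maps $\mathbb R\to(\theta,\infty)$. Several schedules can be optimal at $g(u)$, so we use two
kinds of regret.
\begin{itemize}[leftmargin=1.2em]
\item \emph{Deployed regret} is $\R^g(p,u)=\Pi^\star(p)-J(p,z_g(u))$. The schedule $z_g(u)$, defined in
Section~\ref{sec:trades}, breaks ties by the raw forecast and skips break-even trades.
\item \emph{Worst-case regret} $\bar\R^g(p,u)$ uses the schedule that earns least at $p$ among those that
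are optimal at $g(u)$. It is at least $\R^g(p,u)$.
\end{itemize}
The SPO+ loss is $\ell(u,p)=\Pi^\star(2u-p)-J(2u-p,z^\star)$, where $z^\star$ is optimal at $p$. Examples and
lower bounds use the \emph{unit battery}, which has $\alpha=\beta=B=1$ and $\bar x=0$.

\section{Monotone post-processing and the battery schedule}\label{sec:theory}
We first split the schedule into trades. We then describe the trades that clipping cancels, the sets of
trades that any monotone map can select, and a case in which all such sets are useless.

\subsection{The trades of a ranking}\label{sec:trades}
For disjoint sets of blocks $I$ and $O$, let $r(I,O)$ be the largest value of $\sum_ta_t$ over schedules that
charge only in $I$ and discharge only in $O$.

\begin{definition}[Trades]
Fix a ranking $t_1,\dots,t_H$ of the blocks. For $0\le i<j\le H+1$ let
$r_{ij}=r(\{t_1,\dots,t_i\},\{t_j,\dots,t_H\})$. For $1\le i<j\le H$ let
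\begin{equation}\label{eq:volume}
m_{t_it_j}=r_{ij}-r_{i-1,j}-r_{i,j+1}+r_{i-1,j+1}.
\end{equation}
A \emph{trade} is a pair $\tau=(s,t)$ with nonzero volume $m_\tau=m_{st}$. It stores $m_\tau$ in block $s$
and extracts $m_\tau$ in block $t$. For a set $U$ of trades, $z(U)$ is their sum.
\end{definition}

\begin{theorem}[Decomposition into trades]\label{thm:trades}
All volumes are nonnegative, and they can be computed in $O(H^3)$ operations. Let
$\pi\in(\theta,\infty)^H$ be nondecreasing along the ranking, and let $U(\pi)$ be the set of trades $(s,t)$
with $\pi_t>\psi(\pi_s)$.
\begin{enumerate}
\item $z(U(\pi))$ belongs to $\F$ and is optimal at $\pi$. In particular, \eqref{eq:intro} holds.
\item If the entries of $\pi$ are distinct and no trade has $\pi_t=\psi(\pi_s)$, it is the only optimal
schedule.
\end{enumerate}
\end{theorem}

\textbf{A four-period example.} Take a lossless unit battery with total cost 2 and $u=(2,12,9,14)$. It runs
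two cycles, but its trades are $(1,4)$ and $(3,2)$, not $(1,2)$ and $(3,4)$. The second trade sells at 12
and buys back at 9, which is infeasible on its own. Clipping at 10 cancels it and keeps the first.
Part of the content of Theorem~\ref{thm:trades} is that the profitable trades are always feasible together.

The \emph{trades of a forecast} $u$ are those of the ranking by increasing $u_t$, with ties broken by block
number. Trade $\tau=(s,t)$ has the \emph{interval} $[u_s,u_t]$ and the realized \emph{value}
$w_\tau=m_\tau(S(p_t)-A(p_s))$. A map $g\in\G_\infty$ \emph{selects} $\tau$ if $g(u_t)>\psi(g(u_s))$. We
define $z_g(u)$ as the sum of the selected trades. It is optimal at $g(u)$ by Theorem~\ref{thm:trades}, and
\begin{equation}\label{eq:linear}
\R^g(p,u)=\Pi^\star(p)-\sum_{\tau\text{ selected by }g}w_\tau .
\end{equation}
Neither the intervals nor the values depend on $g$.

\subsection{When clipping preserves the decision}
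\begin{proposition}[Exact test for clipping]\label{prop:clip}
Let $u\in(\theta,\infty)^H$, and let $v$ be $u$ clipped to $[\pl,\pu]$.
\begin{enumerate}
\item A schedule that is optimal at $u$ is optimal at $v$ if and only if $u_t\le\psi^{-1}(\pu)$ wherever it
charges and $u_t\ge\psi(\pl)$ wherever it discharges.
\item Clipping adds no trade. It cancels exactly the trades $(s,t)\in U(u)$ with $u_s\ge\psi^{-1}(\pu)$ or
$u_t\le\psi(\pl)$, and the deployed regret changes by the sum of their values.
\end{enumerate}
\end{proposition}

For the Indian battery, the raw schedule stays optimal exactly when it never buys at a forecast above about
Rs\,7{,}480/MWh and never sells at one below about Rs\,1{,}200/MWh. The share of clipped blocks does not
enter the test. For a unit battery and large $R$, the raw schedule survives at $(\pl,R,\dots,R)$ and fails
at $(\pu,\dots,\pu,R)$.

\subsection{What a monotone map can select}
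Pool the trades of finitely many days, and discard those whose interval is a single point, since no map
selects them. A set $U$ of pooled trades is \emph{closed} if it contains every trade whose interval contains
the interval of a member of $U$. Its \emph{height} is the largest number of members whose intervals have
pairwise disjoint interiors.

\begin{theorem}[Selectable sets]\label{thm:select}
$U$ is the set selected by some $g\in\G_\infty$ if and only if it is closed. It is the set selected by some
$g\in\G$ if and only if it is closed and has height at most $h$.
\end{theorem}

In words: the floor and the cap restrict a monotone map only through $h$. For example, forecasts above
$\theta$ can be moved inside the limits with no change in any deployed schedule exactly when their
profitable trades have height at most $h$, however far they exceed the cap.

The proof and the algorithm use the following encoding. Fix values $v_1<\dots<v_K$. A \emph{staircase} is a
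nondecreasing map $\rho:\{0,\dots,K\}\to\{0,\dots,K-1\}$ with $\rho(0)=0$ and $\rho(j)<j$ for $j\ge1$. For
$g\in\G_\infty$, let $\rho_g(j)$ be the number of indices $i$ with $g(v_j)>\psi(g(v_i))$, and let
$\rho_g(0)=0$.

\begin{lemma}[Maps and staircases]\label{lem:stair}
The maps $\rho_g$ with $g\in\G_\infty$ are exactly the staircases. Those with $g\in\G$ are exactly the
staircases with $\rho^{h+1}(K)=0$. In both cases $g$ can be built from $\rho$ in $O(K)$ operations, with
$g(v_1)<\dots<g(v_K)$ and $g(v_j)\ne\psi(g(v_i))$ for all $i,j$.
\end{lemma}

\subsection{A forecast that no monotone map repairs}
\begin{theorem}[Failure of every monotone map]\label{thm:fail}
Fix any efficiencies, costs and limits that satisfy Assumption~\ref{ass:limits}.
\begin{enumerate}
\item For the unit battery with $H=2h+4$, there are $p\in[\pl,\pu]^H$ and a forecast $u$ with the same
unique optimal schedule such that
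\[
\ell(u,p)=0\qquad\text{and}\qquad\R^g(p,u)\ge\Pi^\star(p)>0\quad\text{for every }g\in\G .
\]
\item For any battery, a schedule that is the unique optimum at some forecast is also the unique optimum at
some vector in $[\pl,\pu]^H$.
\end{enumerate}
\end{theorem}

In part (i) the map may be chosen for that one day, with hindsight. This covers anchoring to any level
followed by clipping, as well as smooth squashing and quantile mapping. Part (ii) shows that the limits
alone are not the obstacle. A repair exists, but it has to reorder the blocks.

\section{Computing and learning the best map}\label{sec:best}
This section solves \eqref{eq:problem}, shows where tractability ends, and bounds the regret of the fitted
map on new days.

\subsection{An exact algorithm}
Let $v_1<\dots<v_K$ be the distinct forecast values in the sample, so $K\le nH$. For $0\le i<j$, let
$W_j(i)$ be the total value of the trades with interval $[v_{i'},v_j]$ for some $i'\le i$. Set
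$W_j(i)=-\infty$ for $i\ge j$. For $0\le q\le j\le K$, $-1\le i<K$ and $0\le k\le h+1$, define $G_j(i,q,k)$
as follows. It is $-\infty$ if $i=-1$ or $k=0<q$. Otherwise it is 0 for $j=0$, and for $j\ge1$
\begin{equation}\label{eq:dp}
G_j(i,q,k)=\max\big\{G_j(i-1,q,k),\ W_j(i)+G_{j-1}(i,q',k')\big\},\qquad
(q',k')=\begin{cases}(q,k)&q<j,\\(i,k-1)&q=j.\end{cases}
\end{equation}

\begin{theorem}[The best monotone map]\label{thm:best}
For any forecasts $u^1,\dots,u^n$ and prices $p^1,\dots,p^n$:
\begin{enumerate}
\item The minimum in \eqref{eq:problem} is $\sum_d\Pi^\star(p^d)-G_K(K-1,K,h+1)$. After sorting the
forecasts, a minimizer $\hat g$ can be found in $O(nH^3+\min\{h,K\}K^3)$ arithmetic operations, and in
polynomial time for rational data.
\item A minimizer over $\G_\infty$ can be found in $O(nH^3+K^2)$ operations after sorting.
\item If each $u^d$ has distinct entries, then each $\hat g(u^d)$ has a unique optimal schedule, and
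$\hat g$ also minimizes the total worst-case regret over $\G$.
\end{enumerate}
\end{theorem}

By part (iii), the optimum does not rely on favorable tie-breaking. The next result shows that, when the
limits do not bind, a single convex program gives the optimum for all trading costs.

\begin{corollary}[One regression for all costs]\label{cor:iso}
Give trade $\tau=(s,t)$ the response $y_\tau=\eta_dp_t-p_s/\eta_c$. Let $\hat y$ minimize
$\sum_\tau m_\tau(y_\tau-\hat y_\tau)^2$ among fits that are nondecreasing under inclusion of intervals. For
any costs $\omega_b,\omega_s$, the set $\{\tau:\hat y_\tau>\eta_d\omega_s+\omega_b/\eta_c\}$ is selected by a
map that minimizes the total deployed regret over $\G_\infty$. If this set has height at most $h$, the map
can be taken in $\G$.
\end{corollary}

So isotonic regression is the right tool after all, provided it is applied to trades and not to blocks. The
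map can also be optimized together with a few parameters of the forecast.

\begin{corollary}[Joint fitting]\label{cor:joint}
Fix $k$. Let $u^d_t=\xi^\top\phi^d_t$, where the features $\phi^d_t\in\mathbb Q^k$ are distinct within each
day. Then the total worst-case regret can be minimized over $(\xi,g)\in\mathbb R^k\times\G$ in polynomial
time.
\end{corollary}

For example, $\xi$ can hold the weights of a forecast combination and the strength of anchoring.

\subsection{Two hard extensions}
\begin{theorem}[Hardness]\label{thm:hard}
Minimizing the total regret of a unit battery is NP-hard in each of the following cases:
\begin{enumerate}
\item $g$ ranges over all maps into $[\pl,\pu]$, monotone or not. This holds for $H=2$ and any fixed
rational efficiencies, costs and limits that satisfy Assumption~\ref{ass:limits}.
\item $g$ ranges over $\G$, but the buying cost depends on the block. Here $\eta=1$, and $H$, the costs and
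the limits are part of the input.
\end{enumerate}
Both statements hold for worst-case regret, and also if the battery idles whenever idling is optimal.
\end{theorem}

The problem in part (ii) is still a network flow with a conservation constraint. So these two properties
do not explain Theorem~\ref{thm:best}. It also matters that all trades share one break-even map $\psi$.

\subsection{Regret on new days}
Suppose now that the days are independent copies of $(u,p)$, with $p\in[\pl,\pu]^H$, and write
$\R(g)=\E\,\R^g(p,u)$. Let $Q=\max_{\F}\sum_ta_t>0$ and $M=Q\,(A(\pu)-S(\pl))$, which bounds the absolute
daily profit.

\begin{assumption}[Bounded density of trades]\label{ass:dens}
There are an increasing bijection $F:\mathbb R\to(0,1)$ and $\Lambda\ge1$ such that, for all Borel sets
$D\subseteq(0,1)^2$,
\[
\E\,N(D)\le\Lambda\operatorname{area}(D),\qquad\text{where}\quad
N(D)=Q^{-1}\sum_{\tau=(s,t)}m_\tau\,\mathbf 1\{(F(u_s),F(u_t))\in D\}.
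\]
\end{assumption}

\begin{theorem}[Out-of-sample regret]\label{thm:learn}
Let $n\ge2$.
\begin{enumerate}
\item Under Assumption~\ref{ass:dens}, the map $\hat g$ of Theorem~\ref{thm:best} satisfies
\[
\E\,\R(\hat g)-\inf_{g\in\G}\R(g)\le C\,M\sqrt{\Lambda/n}\,\log n
\]
for an absolute constant $C$.
\item Let $\Lambda\ge4$ and $\gamma=S(\pu)-A(\pl)$. For the unit battery with $H=2$ and any method of
choosing a map from $n$ days, some distribution that satisfies Assumption~\ref{ass:dens} makes this excess
regret at least $\frac{\gamma}{50}\min\{1,\sqrt{\Lambda/n}\}$.
\end{enumerate}
\end{theorem}

The algorithm does not need to know $F$ or $\Lambda$, and $H$ enters the bound only through $M$ and
$\Lambda$. Part (ii) shows that the dependence on $\Lambda$ and $n$ is optimal up to the logarithm. It also
shows that no method has a vanishing bound for all distributions.

\section{Implications and limitations}\label{sec:impl}
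\subsection{Implications for practice}
One run of \eqref{eq:dp} gives the most that any common monotone map could have earned from a given
forecast. If this is close to the profit under clipping, further tuning of the map cannot help on those
days, and effort should go into the forecast itself. The input may be a forecast that is already anchored.

An operator who keeps clipping can use Proposition~\ref{prop:clip} as a daily check. It needs no dual
solution and no second solve. It also locates the harm: a high peak is safe to clip unless the energy sold
there is also bought at a high forecast price.

\subsection{Limitations}
We report no experiments, and the gain on market data may be small. \citet{mp2026} find little benefit
from rescaling and shifting, although this is a much smaller class than $\G$. The fitted map is designed for
decisions and need not be an accurate forecast. Its margins can be small, which matters for numerical
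solvers, and the $K^3$ term calls for rounding the forecasts in long samples. Theorem~\ref{thm:fail} uses a
battery that cycles $h+2$ times a day, and Theorem~\ref{thm:learn} assumes independent days.

The model excludes self-discharge, price impact and a daily cycle budget. If the floor is below $\theta$,
as in the German market, Theorem~\ref{thm:best} applies only to maps with a chosen lower limit above
$\theta$.

\section{Conclusion}
The ranking of a price forecast fixes the trades of a battery, and monotone post-processing selects among
them. The selectable sets are those that are closed under widening the interval and no higher than the
market. This gives an exact polynomial-time solution to regret minimization over all monotone maps, with a
nearly optimal out-of-sample rate. It also gives an exact test for clipping and shows that some forecasts
with zero SPO+ loss have no monotone repair. Natural next steps are to measure the gain in a capped market
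and to find good approximations when fees vary within the day.

\clearpage
\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}{\Large\bfseries Electronic companion}\end{center}

\section{Proofs}
\textbf{Network form and duality.} Let $P$ be the polytope obtained from $\F$ by dropping $a_te_t=0$. A point
of $P$ is a flow on the blocks. Block $t$ receives $a_t$ from a source, sends $e_t$ to a sink, and sends the
net amount $x_t-\bar x$ to block $t+1$. The arc $t\to t+1$ has capacity $B-\bar x$, and the reverse arc has
capacity $\bar x$. For a set $X$ of blocks, let $\kappa(X)$ be the total capacity of these storage arcs that
enter $X$. Writing $a(X)=\sum_{t\in X}a_t$, and likewise for $e$, we have $e(X)-a(X)\le\kappa(X)$ on $P$. By
the max-flow min-cut theorem,
\begin{equation}\label{eq:cut}
r(I,O)=\min_X\big\{\alpha|I\cap X|+\beta|O\setminus X|+\kappa(X)\big\}.
\end{equation}
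For arbitrary vectors $A,S\in\mathbb R^H$, let $V(A,S)=\max_P\sum_t(S_te_t-A_ta_t)$. With a multiplier
$\mu_t$ for flow conservation in block $t$, linear programming duality gives
\begin{equation}\label{eq:dual}
V(A,S)=\min_\mu\ \sum_t\big[\alpha(\mu_t-A_t)^++\beta(S_t-\mu_t)^+\big]
+\sum_{t<H}\big[(B-\bar x)(\mu_{t+1}-\mu_t)^++\bar x(\mu_t-\mu_{t+1})^+\big].
\end{equation}
If $A_t>S_t$ for all $t$, every maximizer lies in $\F$, because lowering both $a_t$ and $e_t$ by the same
amount would raise the objective. Hence $\Pi^\star(\pi)=V(A(\pi),S(\pi))$ for $\pi\in(\theta,\infty)^H$, as
in Lemma~1 of \citet{mp2026}.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:trades}.}
\emph{Step 1: an integral formula.} Suppose $A_t\ge S_t$ for all $t$. The sets
$I_\lambda=\{t:A_t\le\lambda\}$ and $O_\lambda=\{t:S_t>\lambda\}$ are then disjoint. We claim that
\begin{equation}\label{eq:layer}
V(A,S)=\int_{\mathbb R}r(I_\lambda,O_\lambda)\,d\lambda .
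\end{equation}
On $P$ we have $\sum_ta_t=\sum_te_t$, so the objective equals
$\int[e(O_\lambda)-a(I_\lambda^c)]\,d\lambda$. For every $X$,
\[
e(O_\lambda)-a(I_\lambda^c)\le e(O_\lambda\setminus X)+e(X)-a(X)+a(I_\lambda\cap X)
\le\beta|O_\lambda\setminus X|+\kappa(X)+\alpha|I_\lambda\cap X| .
\]
With \eqref{eq:cut}, this gives ``$\le$'' in \eqref{eq:layer}. Conversely, let $\mu$ attain \eqref{eq:dual}
and put $X_\lambda=\{t:\mu_t>\lambda\}$. Since $(y-y')^+=\int\mathbf 1\{y'\le\lambda<y\}\,d\lambda$,
\[
V(A,S)=\int\big[\alpha|I_\lambda\cap X_\lambda|+\beta|O_\lambda\setminus X_\lambda|+\kappa(X_\lambda)\big]d\lambda
\ge\int r(I_\lambda,O_\lambda)\,d\lambda .
\]

\emph{Step 2: the sum over pairs.} In the rest of this proof, index the blocks by rank. Let $\mathcal C$ be
the cone of pairs $(A,S)$ in which both vectors are nondecreasing and $A\ge S$. Because
$r_{0j}=r_{i,H+1}=0$, summing \eqref{eq:volume} gives $r_{ij}=\sum_{i'\le i,\,j'\ge j}m_{i'j'}$. On
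$\mathcal C$, the set $I_\lambda$ is an initial segment of the ranking and $O_\lambda$ is a final segment.
So $r(I_\lambda,O_\lambda)=\sum_{i<j}m_{ij}\mathbf 1\{A_i\le\lambda<S_j\}$, and \eqref{eq:layer} becomes
\begin{equation}\label{eq:pairs}
V(A,S)=\sum_{i<j}m_{ij}(S_j-A_i)^+\qquad\text{on }\mathcal C .
\end{equation}

\emph{Step 3: signs.} Fix $i<j$. The hyperplane $S_j=A_i$ meets the interior of $\mathcal C$, for example
at $A_k=k$, $S_k=k-(j-i)$. It therefore contains an interior point that lies on none of the other
hyperplanes $S_{j'}=A_{i'}$. At that point the slope of $V$ in $S_j$ jumps by $m_{ij}$. Since $V$ is convex,
$m_{ij}\ge0$.

\emph{Step 4: schedules.} Let $(A,S)$ be an interior point of $\mathcal C$ with $S_j\ne A_i$ for every trade,
and let $U$ be the set of trades with $S_j>A_i$. By \eqref{eq:pairs}, $V$ is linear near $(A,S)$. Every
maximizer $(a,e)$ gives the subgradient $(-a,e)$, which must equal the gradient. So $z(U)$ is the only
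maximizer, and it lies in $\F$. Taking $(A,S)=(A(\pi),S(\pi))$ proves (ii).

For (i), take $A_k=A(\pi_k)+\eps(k+H)$ and $S_k=S(\pi_k)+\eps k$ with $\eps>0$. This point is interior to
$\mathcal C$, and each difference $S_j-A_i$ has been lowered by $\eps(H+i-j)>0$. For small $\eps$, the
positive differences stay positive and all others are negative. So $U=U(\pi)$, and $z(U(\pi))\in\F$. Its
profit at $\pi$ is the right-hand side of \eqref{eq:intro}, which equals $\Pi^\star(\pi)$ by
\eqref{eq:pairs}.

Finally, each term in \eqref{eq:cut} involves one block or two blocks adjacent in time. A recursion over
time with the two states $t\in X$ and $t\notin X$ finds each of the $O(H^2)$ numbers $r_{ij}$ in $O(H)$
operations. \hfill$\square$

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:clip}.}
(i) Both $\psi^{-1}(\pu)$ and $\psi(\pl)$ lie strictly between the limits. So the stated condition is
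equivalent to
\begin{equation}\label{eq:cond}
a_t>0\ \Rightarrow\ A(v_t)\le S(\pu),\qquad e_t>0\ \Rightarrow\ S(v_t)\ge A(\pl).
\end{equation}
Suppose $a_s>0$ and $A(v_s)>S(\pu)$. By flow decomposition, a path with positive flow leads from $s$ to a
discharging block $t$. Removing a little flow from this path keeps the schedule in $\F$ and gains
$A(v_s)-S(v_t)>0$ per unit at $v$. So the schedule is not optimal at $v$. The second condition is necessary
for the same reason.

Now suppose \eqref{eq:cond} holds, and let $\mu$ attain \eqref{eq:dual} at $u$. Complementary slackness reads
\begin{gather*}
a_t>0\Rightarrow\mu_t\ge A(u_t),\qquad a_t<\alpha\Rightarrow\mu_t\le A(u_t),\qquad
\mu_{t+1}>\mu_t\Rightarrow x_t=B,\\
e_t>0\Rightarrow\mu_t\le S(u_t),\qquad e_t<\beta\Rightarrow\mu_t\ge S(u_t),\qquad
\mu_{t+1}<\mu_t\Rightarrow x_t=0 .
\end{gather*}
Let $\chi$ clip to the nonempty interval $[A(\pl),S(\pu)]$. Since $S(\pu)<A(\pu)$ and $S(\pl)<A(\pl)$,
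\[
\chi(A(u_t))=\min\{A(v_t),S(\pu)\},\qquad\chi(S(u_t))=\max\{S(v_t),A(\pl)\}.
\]
As $\chi$ is nondecreasing, these identities and \eqref{eq:cond} show that the multipliers $\chi(\mu_t)$
satisfy all six conditions with $v$ in place of $u$. So the schedule is optimal at $v$.

(ii) The inequality $v_t>\psi(v_s)$ forces $v_t>\pl$ and $v_s<\pu$. It is therefore equivalent to
$\min\{u_t,\pu\}>\psi(\max\{u_s,\pl\})$. Given $\pu>\psi(\pl)$, this says that $u_t>\psi(u_s)$,
$\pu>\psi(u_s)$ and $u_t>\psi(\pl)$. The change in regret follows because the realized profit is the sum of
the values of the executed trades. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:stair}.}
For $g\in\G_\infty$, the indices counted by $\rho_g(j)$ form an initial segment. It grows with $j$, and it
excludes $j$ because $\psi(y)>y$ for $y>\theta$. So $\rho_g$ is a staircase. If $g\in\G$ and
$\rho_g^{h+1}(K)\ge1$, then chaining the $h+1$ inequalities gives $\pu\ge g(v_K)>\psi^{h+1}(\pl)$, which
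contradicts \eqref{eq:height}.

Conversely, let $\rho$ be a staircase. We build $\pl=y_1<\dots<y_K$ such that, for $1\le i<j$,
\begin{equation}\label{eq:rep}
y_j>\psi(y_i)\ \text{ if }i\le\rho(j),\qquad y_j<\psi(y_i)\ \text{ if }i>\rho(j).
\end{equation}
Given $y_1,\dots,y_{j-1}$, the value $y_j$ must exceed $y_{j-1}$, and also $\psi(y_{\rho(j)})$ if
$\rho(j)\ge1$. If $\rho(j)=j-1$, there is no upper bound, and we add 1 to the larger lower bound. Otherwise
$y_j$ must be below $\psi(y_{\rho(j)+1})$. This number exceeds $\psi(y_{\rho(j)})$ when $\rho(j)\ge1$. It
also exceeds $y_{j-1}$: this is clear if $\rho(j)+1=j-1$, and otherwise it follows from \eqref{eq:rep} for
$j-1$, because $\rho(j)+1>\rho(j-1)$. We take the midpoint of the allowed interval.

Suppose in addition that $\rho^{h+1}(K)=0$. Let $\nu(j)=0$ if $\rho(j)=0$, and $\nu(j)=\nu(\rho(j))+1$
otherwise. By induction $\nu$ is nondecreasing, and $\nu(K)\le h$. It follows that $\nu(j)\ge\nu(i)+1$ for
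$i\le\rho(j)$, and that $\nu(j)\le\nu(i)+1$ for $i>\rho(j)$. So $y^0_j=\psi^{\nu(j)}(\pl)$ is nondecreasing,
lies in $[\pl,\pu)$ and satisfies \eqref{eq:rep} with weak inequalities. Because $\psi$ is affine,
$(1-\eps)y^0+\eps y$ is strictly increasing and satisfies \eqref{eq:rep} for every $\eps\in(0,1]$. We take the
largest such $\eps$ for which its last entry is at most $\pu$, and use this sequence in place of $y$.

In both cases, set $g(v_j)=y_j$, interpolate linearly and extend by constants. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:select}.}
A selected set is closed because $g$ and $\psi$ are nondecreasing. If $g\in\G$ selects trades with intervals
$[b_1,b_1'],\dots,[b_k,b_k']$, where $b_l'\le b_{l+1}$, then $\pu\ge g(b_k')>\psi^k(\pl)$, so $k\le h$.

Conversely, let $U$ be closed, and let $v_1<\dots<v_K$ include all endpoints. Let $\rho(j)$ be the largest
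$i$ such that $[v_i,v_j]$ contains the interval of a member of $U$, or 0 if there is none. This is a
staircase. Since $U$ is closed, a trade with interval $[v_i,v_j]$ is in $U$ exactly when $i\le\rho(j)$. Put
$j_l=\rho^l(K)$. If $j_{h+1}\ge1$, each of the intervals $[v_{j_{l+1}},v_{j_l}]$, $0\le l\le h$, contains the
interval of a member of $U$, so $U$ has height at least $h+1$. Both claims now follow from
Lemma~\ref{lem:stair}. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:fail}.}
(i) Let $L=h+2$, so that $H=2L$. Let $z^\star$ charge one unit in each odd block and discharge it in the next
block. Call $\pi\in(\theta,\infty)^H$ \emph{alternating} if $\pi_t>\psi(\pi_s)$ whenever $t$ is even and
$|s-t|=1$. For such $\pi$, put $\mu_t=A(\pi_t)$ in odd blocks and $\mu_t=S(\pi_t)$ in even blocks. The
objective in \eqref{eq:dual} then equals $\sum_k(\mu_{2k}-\mu_{2k-1})=J(\pi,z^\star)$, so $z^\star$ is
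optimal. It is the only optimum. Indeed, alternating vectors form an open set, so every optimal schedule has
the same net sales in each block, and net sales determine a schedule in $\F$.

Choose $\psi^{-1}(\pu)>b_1>\dots>b_L\ge\pl$, and set $p_{2k-1}=b_k$ and $p_{2k}=\psi(b_k)+\eps$. For small
$\eps>0$, the vector $p$ is alternating and lies within the limits, and $\Pi^\star(p)=L\eta_d\eps$. Rank the
blocks as
\[
1,\ 3,2,\ 5,4,\ \dots,\ 2L-1,2L-2,\ 2L,
\]
and let $u$ equal $R^i$ in the block of rank $i$. Each even block ranks above its neighbors. So, for large
$R$, both $u$ and $2u-p$ are alternating. Hence $z^\star$ is the unique optimum at $u$, and $\ell(u,p)=0$.

We now find the trades of $u$. Let $1\le i<j\le H$. Unless $(i,j)=(2k,2k+1)$ for some $k$, all blocks of rank
at most $i$ come earlier in the day than all blocks of rank at least $j$, so $r_{ij}=1$. In the remaining
case exactly two cycles are possible, so $r_{ij}=2$. By \eqref{eq:volume}, the trades are the outer trade
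$(1,2L)$ and the $h+1$ inner trades $(2k+1,2k)$, $1\le k<L$, all of volume one. Their values sum to
$\Pi^\star(p)$. Inner trade $k$ has value $(b_k-b_{k+1})/\eta_c+\eta_d\eps$, which exceeds $\Pi^\star(p)$
for small $\eps$.

The inner intervals are disjoint, and the outer interval contains them. By Theorem~\ref{thm:select}, a map
in $\G$ either selects nothing, or selects the outer trade and omits an inner one. Its realized profit is
zero in the first case and negative in the second.

(ii) Let $z$ be the unique optimum at $u$, and choose $b$ with $\pl<b<\psi^{-1}(\pu)$. Let $v^0_t=b$ where $z$
charges and $v^0_t=\psi(b)$ elsewhere. At $v^0$ each stored unit costs at least $A(b)$ and earns at most
$A(b)$, so $\Pi^\star(v^0)=0=J(v^0,z)$. Profit is affine in prices, so $z$ is the unique optimum at
$(1-\eps)v^0+\eps u$ for all $\eps\in(0,1]$. This vector lies within the limits for small $\eps$.
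\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:best}.}
(i) By \eqref{eq:linear}, the total regret of $g$ is $\sum_d\Pi^\star(p^d)-\sum_jW_j(\rho_g(j))$. By
Lemma~\ref{lem:stair}, it remains to maximize $\sum_jW_j(\rho(j))$ over staircases with $\rho^{h+1}(K)=0$.

We claim that $G_j(i,q,k)$ is the largest value of $\sum_{l\le j}W_l(\rho(l))$ over staircases on
$\{0,\dots,j\}$ with $\rho(j)\le i$ and $\rho^k(q)=0$. The boundary cases are immediate. Otherwise, either
$\rho(j)\le i-1$, which gives the first term of \eqref{eq:dp}, or $\rho(j)=i<j$. In the second case,
monotonicity requires only $\rho(j-1)\le i$. If $q<j$, the iterates of $q$ never visit $j$, so the condition
$\rho^k(q)=0$ is unchanged. If $q=j$, it becomes $\rho^{k-1}(i)=0$. This gives the second term and proves the
claim.

Every staircase has $\rho^K(K)=0$, so we may replace $h$ by $\min\{h,K\}$, which takes at most $K$
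iterations of $\psi$ to find. The trades take $O(nH^3)$ operations, the table $W$ takes $O(nH^2+K^2)$, and
each of the $O(\min\{h,K\}K^3)$ states takes constant time. Backtracking gives $\rho$, and
Lemma~\ref{lem:stair} gives $\hat g$. For rational data, the entries of $G$ are sums of trade values, and
each $y_j$ comes from earlier ones by applying $\psi$ and averaging or adding 1. So all numbers have
polynomial length.

(ii) Without the constraint, only the $O(K^2)$ states with $q=k=0$ are needed.

(iii) By Lemma~\ref{lem:stair}, each $\hat g(u^d)$ satisfies the conditions of
Theorem~\ref{thm:trades}(ii). So, for every $g\in\G$,
\[
\sum_d\bar\R^{\hat g}(p^d,u^d)=\sum_d\R^{\hat g}(p^d,u^d)\le\sum_d\R^g(p^d,u^d)\le\sum_d\bar\R^g(p^d,u^d).
\]
\hfill$\square$

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:iso}.}
We use the standard level-set property of isotonic regression. Let $\omega=\eta_d\omega_s+\omega_b/\eta_c$,
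so that $w_\tau=m_\tau(y_\tau-\omega)$. For a closed set $U$, the fit $\hat y+\eps\mathbf 1_U$ is feasible
for all $\eps>0$. Hence $\sum_Um_\tau(y_\tau-\hat y_\tau)\le0$, and
\[
\sum_Uw_\tau\le\sum_Um_\tau(\hat y_\tau-\omega)\le\sum_\tau m_\tau(\hat y_\tau-\omega)^+ .
\]
For the closed set $U=\{\hat y>\omega\}$, small negative $\eps$ are feasible too, so both inequalities are
equalities. The result follows from \eqref{eq:linear} and Theorem~\ref{thm:select}. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:joint}.}
Consider the hyperplanes $\xi^\top(\phi-\phi')=0$ for all pairs of distinct feature vectors in the sample.
Given $(\xi,g)$, we may assume that $g$ is continuous, by interpolating its values at the sample forecasts.
The convex hull of $\F$ is a polytope with vertices in $\F$, and a small change in prices can only shrink its
set of optimal vertices. So a small move of $\xi$ off all the hyperplanes does not raise the worst-case
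regret.

Within an open cell of the arrangement, the order of all $nH$ forecasts is constant, and each day has
distinct entries. The minimum over $g$ is therefore constant on the cell, and
Theorem~\ref{thm:best}(iii) computes it. There are $O((nH)^{2k})$ cells. A rational point in each can be
found in polynomial time by adding the hyperplanes one at a time and solving linear programs.
\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:hard}.}
We use the NP-hardness of unweighted maximum cut, of $k$-colorability for each fixed $k\ge3$, and of minimum
feedback arc set \citep{gj1979}.

(i) Take a graph on $\{1,\dots,K\}$. For each edge $\{i,j\}$, create two days with forecasts $(i,j)$ and
$(j,i)$ and prices $(\pl,\pu)$. Under either tie rule, day $(i,j)$ earns $\gamma=S(\pu)-A(\pl)>0$ if
$g(j)>\psi(g(i))$, and zero otherwise. At most one of the two days earns $\gamma$.

Color vertex $i$ by the number of integers $k\ge1$ with $\psi^k(\pl)<g(i)$. This uses at most $h+1$ colors,
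and the ends of every edge that earns $\gamma$ get different colors. Conversely, Lemma~\ref{lem:stair} with
$\rho(j)=j-1$ gives $h+1$ prices within the limits, each above the break-even price of all earlier ones. If
we assign them to the colors of any $(h+1)$-coloring, every edge with differently colored ends earns
$\gamma$. So the best total profit is $\gamma$ times the largest number of such edges. This solves maximum
cut if $h=1$, and decides $(h+1)$-colorability if $h\ge2$.

(ii) Take a directed graph on $\{1,\dots,K\}$ without loops. Let $H=K$, $\omega_s=0$ and
$[\pl,\pu]=[0,K+1]$, and let the buying cost in block $t$ be $K-t$. For each arc with ends $i<j$, let
$t^*=K-(j-i)$ and create one day. The forecast is $i$ in blocks $t\le t^*$ and $j$ afterwards. The price is 0
in blocks $t\le t^*$. Afterwards it is $j-i+\frac12$ if the arc is $i\to j$, and $j-i-\frac12$ if it is
$j\to i$.

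At prices that are constant apart from a jump of $\delta$ after block $t^*$, the profit is
\[
\delta x_{t^*}-\sum_t(K-t)a_t\le\big(\delta-(j-i)\big)x_{t^*}.
\]
Charging in block $K$ is infeasible, so equality holds exactly when the battery charges in no block other
than $t^*$. It therefore buys one unit in block $t^*$ if $\delta>j-i$, and it idles if $\delta<j-i$. Put
$\eps_i=g(i)-i$. The battery trades if $\eps_j>\eps_i$ and idles if $\eps_j<\eps_i$. Under either tie rule,
the regret of the day is 0 or $\frac12$.

Order the vertices by increasing $\eps_i$, with the larger index first in a tie. Every arc with zero regret
points forward in this order. Conversely, any order is induced by distinct $\eps_i\in(0,1)$. The values
$g(i)=i+\eps_i$ then extend to a map in $\G$, under which exactly the backward arcs have regret $\frac12$. So
the minimum total regret is half the size of a minimum feedback arc set. \hfill$\square$

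\medskip\noindent\textbf{Proof of Theorem~\ref{thm:learn}.}
(i) We adapt the chaining argument for lower layers in the plane \citep{dudley1999}. Some price vector with
the ranking of $u$ makes all trades profitable, so $\sum_\tau m_\tau\le Q$ by Theorem~\ref{thm:trades}, and
$N\le1$. Let $f_D$ be the total value of the trades of one day with $(F(u_s),F(u_t))\in D$. Then
$|f_D|\le MN(D)$, so $f_D$ and $MN(D)$ are bounded by $M$ and have second moments at most
$M^2\Lambda\operatorname{area}(D)$.

Write $P_n$ for the sample mean and $P$ for the expectation. The profit of $g$ is $f_D$ with
$D=\{(F(b),F(b')):g(b')>\psi(g(b))\}$. Since $\hat g$ maximizes the sample profit, its excess regret is at
most $2\sup_D|(P_n-P)f_D|$ over these sets. Each of them is closed under moving left or up. We may assume
$\Lambda\le n$, because the excess regret never exceeds $2M$.

Partition the square into dyadic cells of side $2^{-l}$. Let $D_l$ be the union of the cells contained in
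$D$, let $D_l^+$ be the union of those that meet $D$, and let $D_{-1}=\emptyset$. Each of $D_l$ and $D_l^+$ is
bounded by a monotone lattice path, so each has at most $4^{2^l}$ possible forms. On each diagonal of cells
running up and to the left, at most one cell lies in $D_l^+\setminus D_l$. So this set has area at most
$2^{1-l}$, and it contains $D_{l+1}\setminus D_l$.

For a class of $m$ functions bounded by $M$, with second moments at most $\sigma^2$, Lemma~19.33 of
\citet{vdv1998} gives
\[
\E\max_f|(P_n-P)f|\le C_1\Big(\sigma\sqrt{\log(1+m)/n}+M\log(1+m)/n\Big)
\]
with an absolute constant $C_1$. Apply this to the classes $\{f_{D_l\setminus D_{l-1}}\}$ and
$\{MN(D_l^+\setminus D_l)\}$, with $m\le16^{2^l}$ and $\sigma^2=4M^2\Lambda2^{-l}$. Each expected maximum is at
most $C_2M(\sqrt{\Lambda/n}+2^l/n)$. Choose $L$ with $\sqrt{\Lambda n}\le2^L<2\sqrt{\Lambda n}$. Since
$|f_{D\setminus D_L}|\le MN(D_L^+\setminus D_L)$,
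\[
|(P_n-P)f_D|\le\sum_{l=0}^L\big|(P_n-P)f_{D_l\setminus D_{l-1}}\big|
+\big|(P_n-P)MN(D_L^+\setminus D_L)\big|+4M\Lambda2^{-L}.
\]
There are $O(\log n)$ terms, and the supremum of each has expectation $O(M\sqrt{\Lambda/n})$.

(ii) We use Assouad's method. Let $k=\min\{\lfloor\Lambda/4\rfloor,n\}$ and $\eps=\frac14\sqrt{k/n}$, and fix
$F$ and signs $\zeta\in\{-1,1\}^k$. Each day draws a type $i$ uniformly from $\{1,\dots,k\}$. Given $i$, the
numbers $F(u_1)$ and $F(u_2)-\frac12$ are independent and uniform on $(\frac{i-1}{2k},\frac i{2k})$. The only
trade is $(1,2)$, and its density is at most $4k\le\Lambda$. Given $i$, and independently of $u$, its value is
$\gamma$ with probability $(1+\zeta_i\eps)/2$ and $-\gamma$ otherwise. Both values arise from prices within
the limits, because $S(\pl)-A(\pu)<-\gamma$.

None of the intervals $[i,k+i]$ contains another, and any two have overlapping interiors. By the
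construction in Theorem~\ref{thm:select}, some map in $\G$ that is constant on each of the $2k$ forecast
ranges trades exactly on the types with $\zeta_i=1$. The excess regret of any other map is $\gamma\eps$ times
the probability that its decision differs from this one.

Changing one sign $\zeta_i$ changes the law of the sample by a Kullback--Leibler divergence of
$\frac nk\,\eps\log\frac{1+\eps}{1-\eps}\le3n\eps^2/k=\frac3{16}$. By Pinsker's inequality, the total
variation distance is below $\frac12$. So, on average over $\zeta$, every method decides wrongly with
probability at least $\frac14$. For some $\zeta$ its expected excess regret is at least
$\gamma\sqrt{k/n}/16$. The claim follows from $k\ge\min\{\Lambda,n\}/8$. \hfill$\square$

\end{document}
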